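\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\SIW}{\mathcal{SIW}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\HCM}{\mathrm{HCM}}
\newcommand{\w}{\boldsymbol{w}}

\title{\textbf{A short proof of the characterization of the Colomer-Martínez power index}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armijos-Toro, Alonso-Meijide, and Mosquera characterized the Colomer-Martínez power index on weighted majority games by efficiency, null player, weighted symmetry, and a mergeability property for finite families of games. We give a short, self-contained proof of their theorem, with the same domain and the same properties. Existence follows from counting the terms of two sums, and uniqueness from setting the weight of one player to zero. The same argument proves their characterization of the Holler-Colomer-Martínez power index.
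\end{abstract}

\section{Introduction}

In a parliament, the number of seats of a party says little by itself about its influence. Power indices quantify this influence, and axiomatic characterizations show what is being assumed when one index is preferred to another.

The Deegan-Packel \citep{Deegan1978} and Public Good \citep{Holler1982} power indices are computed from the minimal winning coalitions of a game. Their characterizations, due to \citet{Deegan1978} and \citet{Holler1983}, have a common plan. Three properties fix the index on unanimity games, and a mergeability property carries it to the remaining simple games.

The index of \citet{Colomer1995} also depends on the weights: each minimal winning coalition shares one unit of power in proportion to the weights of its members. \citet{Armijos2024} introduced a notion of mergeability for weighted majority games and used it to characterize this index. Theirs is the only earlier proof known to us. Its existence part rests on a description of the minimal winning coalitions of a merged game as a disjoint union. Its uniqueness part builds one auxiliary game for each minimal winning coalition, in which weight is kept by the members of that coalition and by all the null players. The description, the minimal winning coalitions of the auxiliary games, and the mergeability of these games are all correct, but they are stated without proof.

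The proof given here needs no preliminary lemma and includes every verification. For existence, it is enough to see that each term on one side of the mergeability equation occurs on the other side, since the two sides have equally many terms by hypothesis. For uniqueness, the auxiliary games are replaced by an induction step. We pick a player who belongs to some but not all of the minimal winning coalitions, split off the ones that contain this player, and keep the rest of the game in one piece. Null players need no attention in this step. The step also uses neither the formula of the index nor the values of the coefficients in the mergeability property, so it serves unchanged for the second index characterized by \citet{Armijos2024}.

The two characterizations, the definitions, and the treatment of games with one minimal winning coalition are due to those authors. Induction on the number of minimal winning coalitions goes back to \citet{Dubey1975}. Removing one player is also a known device: it underlies the potential of the Public Good index in \citet{Haradau2007}, and its effect on minimal winning coalitions is recorded in \citet[Section 2]{Kurz2021}. Our contribution is to use this removal to produce a mergeable family, and the short proof that results.

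Section \ref{sec:pre} fixes the notation and Section \ref{sec:merg} recalls mergeability. Section \ref{sec:CM} contains the proof. Section \ref{sec:HCM} treats the Holler-Colomer-Martínez power index, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $N$ be a finite set of players. For $\w\in\R^N$ and $S\subseteq N$, write $w_S=\sum_{i\in S}w_i$, and let $\w|_S\in\R^N$ be the vector that agrees with $\w$ on $S$ and is zero elsewhere.

A \textit{weighted majority game} $G=[q;\w]$ consists of a quota $q>0$ and non-negative weights $\w\in\R^N$ with $w_N\geq q$. These games form the class $\SIW(N)$, and $\SIW$ is the union of these classes over all $N$. A coalition $S$ \textit{wins} if $w_S\geq q$ and \textit{loses} otherwise. A winning coalition is \textit{minimal} if all its proper subsets lose. In particular, every member of a minimal winning coalition has positive weight. The non-empty set of minimal winning coalitions is denoted by $M(G)$, and $M_i(G)=\{S\in M(G): i\in S\}$. Player $i$ is \textit{null} if $M_i(G)=\emptyset$.

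A \textit{power index} $f$ assigns a vector $f(G)\in\R^N$ to each $G\in\SIW(N)$. As in \citet{Armijos2024}, it may depend on the quota and the weights, and not only on which coalitions win. The following properties are considered.

\begin{description}
\item[EFF] (\textit{efficiency}): $\sum_{i\in N}f_i(G)=1$ for every game $G$.
\item[NP] (\textit{null player}): $f_i(G)=0$ whenever $i$ is null in $G$.
\item[SYMw] (\textit{weighted symmetry}): $f_i(G)/f_j(G)=w_i/w_j$ whenever $G=[q;\w]$, $M(G)=\{S\}$, and $i,j\in S$.
\end{description}

\section{Mergeable weighted majority games}\label{sec:merg}

The notions in this section are those of \citet[Section 3]{Armijos2024}.

\begin{definition}
Let $p>1$ and let $G^k=[q^k;\w^k]\in\SIW(N)$ for $k=1,\ldots,p$. Their WM-union is the game $G=[q;\w]$ with $q=\min_k q^k$ and $w_i=\max_k w_i^k$ for all $i\in N$. The games $G^1,\ldots,G^p$ are WM-mergeable if
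\begin{enumerate}
\item[(i)] their quotas are equal,
\item[(ii)] for each $i\in N$, the non-zero numbers among $w_i^1,\ldots,w_i^p$ are equal,
\item[(iii)] every $S\subsetneq N$ that loses in all the games $G^k$ loses in $G$,
\item[(iv)] $|M(G)|=\sum_{k=1}^p|M(G^k)|$.
\end{enumerate}
\end{definition}

Condition (ii) says that $w_i^k\in\{0,w_i\}$ for all $i$ and $k$. Since $N$ wins in every game, condition (iii) says that each winning coalition of $G$ wins in some $G^k$.

\begin{description}
\item[DPMw] (\textit{DP weighted mergeability}): whenever $G^1,\ldots,G^p$ are WM-mergeable with WM-union $G$,
\[
|M(G)|\,f(G)=\sum_{k=1}^p|M(G^k)|\,f(G^k).
\]
\end{description}

\section{Characterization of the Colomer-Martínez power index}\label{sec:CM}

\begin{definition}
The Colomer-Martínez power index of $G=[q;\w]\in\SIW$ is
\[
\CM(G)=\frac{1}{|M(G)|}\sum_{S\in M(G)}\frac{\w|_S}{w_S}.
\]
\end{definition}

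\begin{theorem}[{\citealp[Theorem 4.1]{Armijos2024}}]\label{thm:CM}
A power index on $\SIW$ satisfies EFF, NP, SYMw, and DPMw if and only if it is $\CM$.
\end{theorem}

\begin{proof}
\textit{Existence.} The vector $\w|_S/w_S$ has coordinate sum $1$, vanishes outside $S$, and is positive and proportional to $\w$ on $S$. Hence $\CM$ satisfies EFF, NP, and SYMw. For WM-mergeable games $G^1,\ldots,G^p$ with WM-union $G=[q;\w]$, property DPMw reads
\begin{equation}\label{eq:terms}
\sum_{S\in M(G)}\frac{\w|_S}{w_S}=\sum_{k=1}^p\ \sum_{S\in M(G^k)}\frac{\w^k|_S}{w^k_S}.
\end{equation}
Take $S\in M(G)$. By (iii), it wins in some $G^k$, and it is minimal there because $q^k=q$ and $\w^k\leq\w$. Its members therefore have positive weight in $G^k$, so $\w^k|_S=\w|_S$ by (ii). Thus the term $S$ on the left equals the term $(k,S)$ on the right. Distinct coalitions give distinct pairs, and by (iv) no term on the right is left over. This proves \eqref{eq:terms}.

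\medskip
\textit{Uniqueness.} We show by induction on $|M(G)|$ that the four properties determine $f(G)$. If $M(G)=\{S\}$, then $f(G)$ is a multiple of $\w|_S$ by NP and SYMw, and EFF fixes the multiple.

Otherwise, some player $i$ belongs to some but not all of the minimal winning coalitions. Consider the games
\begin{equation}\label{eq:split}
[q;\w|_A],\qquad\text{where } A=N\setminus\{i\}\ \text{ or }\ A\in M_i(G).
\end{equation}
By the choice of $i$, these coalitions $A$ all win, there are at least two of them, and they cover $N$. So the games \eqref{eq:split} lie in $\SIW(N)$, satisfy (i) and (ii), and have WM-union $G$.

The minimal winning coalitions of $[q;\w|_A]$ are those of $G$ contained in $A$, since players outside $A$ have weight zero and the two games agree on subsets of $A$. For the games \eqref{eq:split}, they form the set $M(G)\setminus M_i(G)$ and the singletons $\{A\}$ with $A\in M_i(G)$. These sets partition $M(G)$. This gives (iv), and also (iii), as every winning coalition contains a minimal one. Hence DPMw expresses $f(G)$ through the values of $f$ at games with fewer minimal winning coalitions, and the induction is complete.
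\end{proof}

The proof ends here. The two examples below are not used in it. The first one runs the induction.

\begin{example}
Let $f$ satisfy the four properties and let $G=[8;6,4,4,2,1]$, so that $M(G)=\{\{1,2\},\{1,3\},\{1,4\},\{2,3\}\}$. Applying \eqref{eq:split} first with $i=4$ and then with $i=1$ gives
\begin{align*}
4f(G)&=3f(8;6,4,4,0,1)+f(8;6,0,0,2,0),\\
3f(8;6,4,4,0,1)&=f(8;0,4,4,0,1)+f(8;6,4,0,0,0)+f(8;6,0,4,0,0).
\end{align*}
Therefore $f(G)=\frac{1}{80}(39,18,18,5,0)$. The weight of the null player $5$ simply stays in the first game of each sum.
\end{example}

For simple games, \citet{Deegan1978} need to merge only two games at a time. The second example shows that such a further simplification is impossible here: Theorem \ref{thm:CM} fails if DPMw is required only for families of bounded size.

\begin{example}\label{ex:bounded}
Let $|N|=n\geq3$ and $H=[n-1;1,\ldots,1]$, so that $|M(H)|=n$. The game $H$ is not a member of any WM-mergeable family, because by (i) and (ii) the WM-union would be $H$ itself, contradicting (iv). If $H$ is the WM-union of a WM-mergeable family, then each member has quota $n-1$, has weights in $\{0,1\}$, and differs from $H$. Each member thus has exactly one zero weight and one minimal winning coalition, and (iv) forces $p=n$. Consequently, the index that equals $(1,0,\ldots,0)$ at $H$ and $\CM$ elsewhere satisfies EFF, NP, SYMw, and every instance of DPMw with $p<n$. It differs from $\CM$ at $H$.
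\end{example}

\section{The Holler-Colomer-Martínez power index}\label{sec:HCM}

For $G=[q;\w]\in\SIW(N)$, let
\[
\theta(G)=\sum_{i\in N}|M_i(G)|\,w_i=\sum_{S\in M(G)}w_S>0.
\]
\citet[Section 5]{Armijos2024} also study the following index and property.

\begin{definition}
The Holler-Colomer-Martínez power index of $G=[q;\w]\in\SIW$ is
\[
\HCM(G)=\frac{1}{\theta(G)}\sum_{S\in M(G)}\w|_S.
\]
\end{definition}

\begin{description}
\item[HCMw] (\textit{HCM weighted mergeability}): $\theta(G)f(G)=\sum_{k=1}^p\theta(G^k)f(G^k)$ whenever $G^1,\ldots,G^p$ are WM-mergeable with WM-union $G$.
\end{description}

\begin{theorem}[{\citealp[Section 5]{Armijos2024}}]\label{thm:HCM}
A power index on $\SIW$ satisfies EFF, NP, SYMw, and HCMw if and only if it is $\HCM$.
\end{theorem}

\begin{proof}
\textit{Existence.} The vector $\HCM(G)$ is the average of the vectors $\w|_S/w_S$, $S\in M(G)$, with coefficients $w_S/\theta(G)$. Hence it satisfies EFF, NP, and SYMw. Property HCMw is \eqref{eq:terms} without the denominators, and the same matching of terms proves it.

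\textit{Uniqueness.} Since $\theta(G)>0$, HCMw also expresses $f(G)$ through the values of $f$ at the games \eqref{eq:split}. The induction in Theorem \ref{thm:CM} therefore applies word for word.
\end{proof}

\section{Conclusions}\label{sec:con}

Both characterizations of \citet{Armijos2024} follow from one count and one splitting step. Neither argument changes the set of players, so both theorems also hold on each class $\SIW(N)$ separately. The splitting step may merge many games at once, and Example \ref{ex:bounded} shows that no proof of Theorem \ref{thm:CM} can keep this number bounded independently of the number of players.

\end{document}
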